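# Exponential Stopping Time of Support Detection and Root Finding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CESDAR algorithm of Gong and Yang, like SDAR and hard thresholding pursuit, runs until two consecutive active sets of size $T$ agree. Its error bounds involve only logarithmically many iterations. We show that no comparable bound holds for the time at which it stops. For every step size $\tau\in(0,1]$ and every $\delta>0$, we construct Gaussian linear models with covariance spectrum in $[1-\delta,1/\tau+\delta]$ in which, with high probability, the algorithm started from zero stops only after $2^{\Omega(T)}$ iterations. The dimension and sample size are polynomial in $T$ and the number of machines. This happens when $T$ is the true sparsity and the coefficients are at the noise level, and also for arbitrarily strong signals when $T$ is below the true sparsity. On a single machine, deciding whether the algorithm stops is PSPACE-complete, and the value $1/\tau$ is sharp: if the sparse eigenvalues lie in a compact subset of $(0,1/\tau)$, it stops within $O(T)$ iterations for every response.

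## 1. Introduction

Active set methods are among the fastest tools for $l_0$ penalized least squares. They select $T$ variables from primal and dual information, refit on these variables, and repeat until the selection no longer changes. This scheme is known as hard thresholding pursuit (HTP; Foucart, 2011) and as support detection and root finding (SDAR; Huang et al., 2018). ESDAR (Huang et al., 2021) adds a step size $\tau\in(0,1]$. Gong and Yang (2025) combined ESDAR with the surrogate likelihood of Jordan et al. (2019) to obtain the distributed algorithm CESDAR. Under a sparse Riesz or mutual coherence condition, they state error bounds that apply after logarithmically many iterations. The communication cost, however, is determined by the time at which the algorithm stops.

Less is known about that time. Foucart (2011) observed that HTP is eventually periodic, and proved that it stops when the step is below the inverse of the largest eigenvalue of the Gram matrix. Yuan et al. (2016) bounded the number of iterations for small steps in terms of a gap between objective values. Bouchot et al. (2016) obtained a bound linear in the sparsity under restricted isometry, when the noise is small relative to every nonzero coefficient. In the other direction, Jiao et al. (2015) gave a two-variable example in which the fixed-threshold version alternates between two active sets.

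Such a short cycle is easy to detect, and one might expect noise to rule out anything worse. This is what happens for the Lasso path, which can have exponentially many pieces (Mairal and Yu, 2012) but has polynomial smoothed complexity (Li and Singer, 2018). Moreover, near an orthogonal design, SDAR with a fixed threshold is to first order a symmetric threshold network. Such networks have period at most two (Goles and Olivos, 1980), and their long computations require exponentially precise weights (Orponen, 1996).

In this paper we show that the expectation fails. We construct well-conditioned Gaussian models in which the active sets simulate an arbitrary space-bounded computation. Every comparison in the simulation has a constant margin, so it survives the random design, the noise and the distributed approximation. To our knowledge, no superpolynomial lower bound on the time to the first repeated active set was previously available for these algorithms under restricted isometry, even for a worst-case response.

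Our PSPACE-completeness theorem follows the viewpoint of Adler et al. (2014) and Fearnley and Savani (2015) on the simplex method. The use of a clock to give direction to symmetric interactions is related to work of Goles et al. (2016), where the update schedule supplies the clock. Here all coordinates are updated together, and the direction comes from the least squares refit.

Section 2 defines the iteration and states the simulation lemma. Section 3 gives the lower bounds, and Section 4 extends them to computational hardness. Section 5 identifies the safe step sizes, and Section 6 concludes. Proofs are in Appendix A.

## 2. The CESDAR iteration

For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum and $\|\cdot\|_{\max}$ is the largest absolute entry. The indicator vector of a set $A$ is $\mathbf 1_A$, and $\circ$ is the entrywise product. A correlation matrix is a positive definite matrix with unit diagonal.

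Consider the model $y=X\beta^*+\varepsilon$ with $X\in\mathbb R^{N\times p}$. Let $A^*$ be the support of $\beta^*$ and $s=|A^*|$. Each of $M$ machines holds $n=N/M$ rows. Put
$$G_m=X_m'X_m/n,\qquad z_m=X_m'y_m/n,\qquad e_m=X_m'\varepsilon_m/n,$$
and let $G,z,e$ be their averages over $m$.

Let $\bar G$ be $G$ rescaled to unit diagonal. We write $X\sim SRC\{2T,c_-,c_+\}$ if all principal submatrices of $\bar G$ of order at most $2T$ have their eigenvalues in $[c_-,c_+]$. The mutual coherence $\mu$ is the largest absolute off-diagonal entry of $\bar G$.

Given an active set $A$, CESDAR computes the local estimate $\tilde\beta=G_{1,AA}^{-1}z_{1,A}$ and minimizes the surrogate loss anchored there. This gives
$$\beta_A=\tilde\beta+G_{1,AA}^{-1}(z_A-G_{AA}\tilde\beta),\qquad \beta_{A^c}=0. \tag{1}$$
It then sets $d_A=0$ and
$$d_j=\frac1M\sum_{m=1}^M\frac{(z_m-G_m\beta)_j}{G_{m,jj}},\qquad j\notin A. \tag{2}$$
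The *score* of variable $j$ is $\sqrt{G_{jj}}\,|\beta_j+\tau d_j|$. The next active set consists of the $T$ variables with the largest scores, with ties broken by index.

We use the standard start $\beta=0$, that is, $A^{(-1)}=\emptyset$, and impose no iteration cap. The stopping time is
$$K^*=\inf\{k\ge0:A^{(k+1)}=A^{(k)}\}.$$
For $M=1$ this is ESDAR, which is HTP with step $\tau$ on normalized columns. For $M=1$ and $\tau=1$ it is SDAR.

We also need population scores. For a correlation matrix $\Sigma$ and a vector $\zeta$, put $b=\Sigma_{AA}^{-1}\zeta_A$ and
$$h_j(A;\Sigma,\zeta)=\begin{cases}b_j,&j\in A,\\ \tau(\zeta_j-\Sigma_{jA}b),&j\notin A.\end{cases} \tag{3}$$

All Turing machines below are deterministic, start in a nonaccepting state, and stay on a tape of $\ell$ cells. They accept, if at all, with the head on the first cell. A machine that has halted keeps its configuration.

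**Lemma 1.** *Fix $\tau\in(0,1]$, $\delta\in(0,1/2)$ and a Turing machine. There are constants $C_0,\kappa_0>0$ with the following property. For every initial configuration on $\ell$ cells there are integers $1\le t_0\le 3s_0/8$ with $s_0\le C_0\ell$. For every $\kappa\in(0,\kappa_0]$ there are a correlation matrix $\Gamma$ of order $s_0$, a vector $\beta^\circ\in[1-\delta,1+\delta]^{s_0}$ and sets $B_{-1}=\emptyset,B_0,B_1,\dots$ such that:*

*(a) The eigenvalues of $\Gamma$ lie in $[1-\delta/2,1/\tau+\delta/2]$, and $\|\Gamma\|_\infty,\|\Gamma_{B_kB_k}^{-1}\|_\infty\le C_0$. If $\tau=1$, then $\|\Gamma-I\|_{\max}\le C_0\kappa$.*

*(b) Let $\eta=\kappa^2/2$. For all $k\ge0$, the number $|h_j(B_{k-1};\Gamma,\Gamma\beta^\circ)|$ is at least $1+\eta$ if $j\in B_k$, and at most $1-\eta$ otherwise.*

*(c) There is a $K$, finite and at least the running time if the machine accepts and infinite otherwise, such that $|B_k|=3s_0/8$ and $B_{k+1}\ne B_k$ for $0\le k\le K+1$. For $k\ge K+2$, the set $B_k$ is constant and has size $t_0$.*

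*(d) If the machine does not accept and visits $V$ distinct configurations, then $B_0,\dots,B_{V-1}$ are distinct.*

*For rational $\tau$ and $\kappa$, the data $\Gamma,\beta^\circ,t_0$ are rational and computable in polynomial time.*

**Remark 2.** For $\tau=1$ we take $\Gamma=I-\kappa J$ and expand the scores in $\kappa$. The first-order term is a symmetric network, which we use as a clock of period two. It vanishes on the variables that are about to receive the next state of the computation. Their selection is decided by the second-order term, which passes only through currently active variables. The clock changes these variables at each step, so information travels in one direction although $J$ is symmetric.

## 3. Theoretical Properties

Throughout this section, $\tau\in(0,1]$ and $\delta\in(0,1/2)$ are fixed. The constants $c,C>0$ depend only on them.

**Assumption 1 (Gaussian model).** The rows of $X$ are independent $N(0,\Sigma)$, where $\Sigma$ is a correlation matrix with eigenvalues in $[1-\delta,1/\tau+\delta]$. The noise $\varepsilon\sim N(0,\sigma^2I)$, with $\sigma>0$, is independent of $X$.

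**Assumption 2 (Sample size).** $T\ge C$, $1\le M\le p$ and $n\ge CMT^2\log p$.

### 3.1. Correctly specified sparsity

**Theorem 3.** *Let Assumption 2 hold, let $p\ge T^C$, and put $\lambda=\tau\sigma\sqrt{2\log(p)/N}$. For each of (i) and (ii) there is a model satisfying Assumption 1, with $s=T$ and all nonzero coefficients in $[(1-\delta)\lambda,(1+\delta)\lambda]$, in which the conclusion and $X\sim SRC\{2T,1-\delta,1/\tau+\delta\}$ hold with probability at least $1-C/T$.*

*(i) $K^*=\infty$, and the sets $A^{(k)}$, $0\le k\le2^{cT}$, are all distinct.*

*(ii) Provided that $n\ge CMT^6\log^3p$, we have $2^{cT}\le K^*<\infty$.*

*If $\tau=1$, $\log p\ge T^5$ and $n\ge CMT^6\log^3p$, both models can be chosen so that also $T\mu\le\delta$ on the same event.*

**Remark 4.** For $\tau=1$ the covariance is arbitrarily close to the identity, so tightening the constants in the design conditions of Gong and Yang cannot give a subexponential stopping bound. By (i), stopping at the first repetition of *any* earlier active set does not help either. The coefficients are below the minimum signal level in their support recovery theorems, and the result does not contradict their error bounds.

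### 3.2. Strong signals

**Theorem 5.** *Let Assumption 2 hold, let $p\ge2T$, and take any $\lambda\ge C\sigma\sqrt{\log(p)/N}$. There is a model satisfying Assumption 1, with $T<s\le2T$ and all nonzero coefficients in $[\lambda/2,2\lambda/\tau]$, such that with probability at least $1-C/p$,*
$$X\sim SRC\{2T,1-\delta,1/\tau+\delta\}\qquad\text{and}\qquad 2^{cT}\le K^*<\infty .$$

**Remark 6.** A finite $K^*$ is smaller than $\binom pT$. For $p=O(T)$, Theorem 5 therefore matches the counting bound up to the constant in the exponent.

When $T>s$, strong signals do not guarantee stopping either, for an elementary reason.

**Example 1.** Fix $s$, and let $T=s+1$, $M=\tau=1$, $N=p$ and $\rho=1/(4T)$. Take a fixed design with $G=\mathrm{diag}(I_s,(1-\rho)I+\rho\mathbf 1\mathbf 1')$, so that $T\mu=1/4$. Let the noise be Gaussian and the first $s$ coefficients be at least $4\sigma\sqrt{\log(p)/N}$.

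Let $a$ and $-b$ be the largest and smallest $z_j$ among the null variables. Then $a/b\to1$ in probability as $p\to\infty$. With probability tending to one, the true variables are always active, and the spare place first goes to one of these two null variables. When the first is active, its score is $a$, and the largest null score is the score $b+\rho a>a$ of the second. The same holds with the roles exchanged. Hence $P(K^*=\infty)\to1$.

## 4. Extension

The construction also gives deterministic statements for ESDAR, and hence for HTP and SDAR.

**Theorem 7.** *Let $M=1$, and fix a rational $\tau\in(0,1]$ and $\delta\in(0,1/2)$.*

*(i) Given a rational $X$ of full column rank, a rational $y$ and an integer $T$, it is PSPACE-complete to decide whether $K^*<\infty$. This remains true for square $X$ with all eigenvalues of $\bar G$ in $[1-\delta,1/\tau+\delta]$. For $\tau=1$ one may also require $T\mu\le\delta$.*

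*(ii) For $T\ge C$ there is an instance with $N=p\le2T$, columns of norm $\sqrt N$ and the same eigenvalue bounds, for which $2^{cT}\le K^*<\infty$ holds after any change of the entries of $X$ and $y$ by at most $c/T$ each.*

**Remark 8.** By (ii), the stopping time stays exponential with high probability under Gaussian perturbations of inverse polynomial size. Thus there is no polynomial smoothed bound of the kind known for the Lasso path.

## 5. Tuning parameter selection

The following complement shows that $1/\tau$ cannot be replaced by a smaller number. Its descent step is the standard one (Foucart, 2011).

**Theorem 9.** *Let $M=1$ and $X\sim SRC\{2T,c_-,c_+\}$, with $c_->0$ and $\tau c_+<1$. Then for every $y$,*
$$K^*\le\frac{16\,T}{c_-\tau(1-\tau c_+)}+1 .$$

**Remark 10.** On one machine, the stopping time is therefore at most linear in $T$ when $\tau c_+<1$, and it can be exponential in a Gaussian model when $\tau c_+>1$. Under $T\mu\le1/4$ we may take $c_-=1/2$ and $c_+=3/2$. The value $\tau=1/2$, used in the simulations of Gong and Yang, then gives $K^*\le256T+1$. Their theorems also allow $\tau=1$, for which no such bound exists.

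## 6. Concluding Remarks

Logarithmic iteration bounds for the estimation error of support detection and root finding do not extend to its stopping rule under the same design conditions. A communication guarantee needs something more, such as an iteration cap, a restricted step size, or $T=s$ together with a minimum signal condition.

Our covariances are specially constructed and our constants are large, so the results do not describe typical data. The upper bound is proved only for $M=1$. We leave open the boundary case $\tau c_+=1$, and whether exponentially long runs occur under Gaussian noise when $T>s$ and all signals are strong.

## Appendix A

We begin with a standard encoding of a computation as a threshold network.

**Lemma A.1.** *For each Turing machine there is a constant $D$ such that, from an initial configuration on $\ell$ cells, one can construct in polynomial time $\nu\le D\ell$, $W\in\mathbb Z^{\nu\times\nu}$, $x^0\in\{\pm1\}^\nu$ and $\Phi\subset\{1,\dots,\nu\}$ with the following properties.*

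1. *Each row of $W$ has absolute sum $1$ or $3$, each column has absolute sum at most $D$, and $|\Phi|\ge\max(2,\nu/3)$.*
2. *Put $x^{k+1}=\mathrm{sign}(Wx^k)$. Every configuration visited by the machine appears on a fixed set of coordinates of some $x^k$.*
3. *For all $f\in\Phi$, $x_f^k=-1$ if $k<K$ and $x_f^k=1$ if $k\ge K$. Here $K$ is even and at least the running time if the machine accepts, and $K=\infty$ otherwise.*

**Proof.** Encode each cell by a bounded number of bits, including the state when the head is present. Let one bit of the first cell indicate acceptance. The next content of a cell depends on at most three cells. So one step is computed by a layered circuit of constant even depth $L$, with bounded fan-out and $O(\ell)$ gates of type COPY, NOT, AND and OR.

Identify the output layer with the input layer. COPY and NOT give rows with a single entry $\pm1$. AND and OR are the sign of the sum of their two inputs and a private constant node, which copies itself. Initialize the intermediate layers with their values on the initial configuration. At time $k$ the input layer then holds configuration number $\lceil k/L\rceil$. If the machine accepts at step $t$, the acceptance bit becomes $1$ at the odd time $L(t-1)+1$ and stays $1$.

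Let $\nu_0$ be the number of nodes so far. Attach to the acceptance bit a complete binary tree of COPY nodes, initialized to $-1$, of odd depth $L'$ with $\nu_0\le2^{L'}<4\nu_0$. Let $\Phi$ be its set of leaves. Then $\nu\le3|\Phi|$ and $K=L(t-1)+1+L'$. ∎

**Proof of Lemma 1.** Take the network of Lemma A.1. Note that all entries of $Wx$ are odd for $x\in\{\pm1\}^\nu$. Steps 1–3 treat $\tau=1$.

*Step 1: the construction.* For each phase $P\in\{0,1\}$, node $i\le\nu$ and sign $a=\pm1$, create a *bit* variable $\mathsf b(P,i,a)$ and a *relay* variable $\mathsf r(P,i,a)$. There are $8\nu$ variables. Let $J_1$ be the symmetric matrix with the following entries, and zeros elsewhere:
$$\begin{aligned}
J_1\big(\mathsf r(P,i,a),\mathsf b(P,i,a')\big)&=aa'-1,\\
J_1\big(\mathsf r(P,i,a),\mathsf b(1-P,l,a')\big)&=aa'W_{li},\\
J_1\big(\mathsf r(P,i,1),\mathsf r(P,i,-1)\big)&=-2,\\
J_1\big(\mathsf r(0,i,a),\mathsf r(1,i,a)\big)&=2D+2 .
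\end{aligned}$$
Define vectors $u$ and $v$ by the table.

| | $\mathsf r(0,i,a)$ | $\mathsf r(1,i,a)$ | $\mathsf b(0,i,a)$ | $\mathsf b(1,i,a)$ |
|---|---|---|---|---|
| $u$ | $1$ | $-D-1$ | $0$ | $0$ |
| $v$ | $0$ | $0$ | $ax_i^0$ | $-1$ |

A second matrix will stop the clock. Put $H=\{\mathsf b(0,f,1):f\in\Phi\}$ and $H'=\{\mathsf b(1,f,1):f\in\Phi\}$. Let $Q$ consist of $H'$ and all phase-0 variables outside $H$, so that $|Q|=4\nu\le12|\Phi|$. Put $D_1=1+\|u\|_\infty+\|J_1\|_\infty$.

Let $J_2$ be symmetric, with entries $13D_1/(|\Phi|-1)$ between distinct elements of $H$, entries $-D_1/|\Phi|$ between $H$ and $Q$, and zeros elsewhere. The matrix $J=J_1+J_2$ has zero diagonal, and $\|J\|_\infty\le26D_1$ is bounded in terms of $D$. Set
$$\Gamma_0=I-\kappa J,\qquad \zeta_0=\mathbf 1+\kappa u+\kappa^2v .$$

*Step 2: expansion of the scores.* For a set $A$, define
$$\phi=u+J\mathbf 1_A,\qquad \psi=v+J(\mathbf 1_A\circ\phi).$$
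By (3), the vector $h=h(A;\Gamma_0,\zeta_0)$ satisfies $h=\zeta_0+\kappa J(\mathbf 1_A\circ h)$. Hence $\Delta=h-\mathbf 1-\kappa\phi-\kappa^2\psi$ satisfies
$$\Delta=\kappa J(\mathbf 1_A\circ\Delta)+\kappa^3J(\mathbf 1_A\circ\psi).$$
For $\kappa\|J\|_\infty\le1/2$ this gives $\|\Delta\|_\infty=O(\kappa^3)$, uniformly in $A$ and $\nu$.

Call $j$ *accepted* if $\phi_j\ge1$, or if $\phi_j=0$ and $\psi_j\ge1$. Call it *rejected* if $\phi_j\le-1$, or if $\phi_j=0$ and $\psi_j\le-1$. For small $\kappa_0$, accepted variables have $h_j\ge1+\eta$, and rejected variables have $0<h_j\le1-\eta$.

*Step 3: the trajectory.* Let $\mathcal C(P,x)$ consist of all relays of phase $P$ and the bits $\mathsf b(P,i,x_i)$, $i\le\nu$. Define $A_{-1}=\emptyset$ and
$$A_k=\begin{cases}\mathcal C(k\bmod2,x^k),&0\le k\le K,\\ H\cup\big(\mathcal C(1,x^{K+1})\setminus H'\big),&k=K+1,\\ H,&k\ge K+2.\end{cases}$$
We claim that for $A=A_k$ the elements of $A_{k+1}$ are accepted and all other variables are rejected. For $k=-1$ we have $\phi=u$ and $\psi=v$, and the claim is read from the table.

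Next let $A=\mathcal C(P,x)$. Direct substitution gives the following values.

| variable | entry of $u+J_1\mathbf 1_A$ |
|---|---|
| $\mathsf r(P,i,a)$ | $u+ax_i-3\le-1$ |
| $\mathsf b(P,i,a)$ | $-2$ |
| $\mathsf r(1-P,i,a)$ | $u+2D+2+a\sum_lW_{li}x_l\ge1$ |
| $\mathsf b(1-P,l,a)$ | $0$ |

Suppose $0\le k<K$, so that $A$ misses $H\cup H'$. If $P=1$, all columns of $J_2$ indexed by $A$ vanish. If $P=0$, they only lower $\phi$ on $H$, which is rejected already. So phase $P$ is rejected, and the relays of phase $1-P$ are accepted. For the remaining variables $j=\mathsf b(1-P,l,a)$, we have $\phi_j=0$ and
$$\psi_j=v_j+a\sum_iW_{li}\big(\phi_{\mathsf r(P,i,1)}-\phi_{\mathsf r(P,i,-1)}\big)=v_j+2a(Wx)_l . \tag{A.1}$$
Since $|v_j|\le1$ and $(Wx)_l$ is odd, $j$ is accepted if $a=\mathrm{sign}(Wx)_l$ and rejected otherwise. This proves the claim for $k<K$.

For $k\ge K$ we have $H\subset A$. Then $\phi\ge-(D_1-1)+13D_1-12D_1=1$ on $H$, and $\phi\le(D_1-1)-D_1=-1$ on $Q$. It remains to consider the phase-1 variables outside $H'$, whose rows in $J_2$ are zero.

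- For $k=K$, their values of $\phi$ are those in the second table. The matrix $J_2$ lowers $\phi$ by the same amount on all active relays, so (A.1) is unchanged.
- For $k=K+1$, the relays have $\phi\le-(D+1)-2+D=-3$, and the bits have $\phi=-2$.
- For $k\ge K+2$, the relays have $\phi\le-(D+1)+D=-1$, and the bits have $\phi=0$ and $\psi=-1$.

The claim follows. Since $H'\subset\mathcal C(1,x^{K+1})$, we have $|A_k|=3\nu$ for $0\le k\le K+1$.

*Step 4: general $\tau$.* If $\tau=1$, let $q=1$ and $E=(1)$. Otherwise choose a constant $q$ with $\rho:=(1/\tau-1)/(q-1)\le\delta/4$, and let $E=(1-\rho)I_q+\rho\mathbf 1\mathbf 1'$. Then $E\mathbf 1=\tau^{-1}\mathbf 1$, and the other eigenvalues of $E$ equal $1-\rho$. Put
$$\Gamma=\Gamma_0\otimes E,\qquad\beta^\circ=(\Gamma_0^{-1}\zeta_0)\otimes\mathbf 1,\qquad B_k=A_k\times\{1,\dots,q\},$$
so that $s_0=8\nu q$ and $t_0=|\Phi|q$.

We have $\Gamma\beta^\circ=\tau^{-1}\zeta_0\otimes\mathbf 1$. The factors $\tau^{-1}$ cancel in both cases of (3). Thus each of the $q$ copies of a variable has, at step size $\tau$, exactly the score computed in Step 2. This proves (b), and (c) follows from Step 3.

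Part (a) and the bounds on $\beta^\circ$ follow from $\|\Gamma_0-I\|_\infty=O(\kappa)$. For (d), suppose $B_k=B_{k'}$ with $k<k'$. Then $x^k=x^{k'}$, so the network visits at most $k'$ states in total, and $k'\ge V$. ∎

**Lemma A.2.** *Let $C_1\ge1$, let $\Sigma$ be a correlation matrix, and let $|A|\le T$ and $s\le2T$. Suppose that $\|\Sigma\|_\infty$, $\|\Sigma_{AA}^{-1}\|_\infty$ and $\|\beta^*\|_\infty$ are at most $C_1$. Suppose also that for all $m$,*
$$\|G_m-\Sigma\|_{\max}\le\omega,\qquad\|e_m\|_\infty\le C_1\sqrt M,\qquad\alpha:=T\omega\sqrt M\le\frac1{2C_1}.$$
*Then the score of every variable $j$ at $A$ differs from $|h_j(A;\Sigma,\Sigma\beta^*+e)|$ by at most $C_2\alpha$, where $C_2$ depends only on $C_1$.*

**Proof.** All estimates are in $\|\cdot\|_\infty$. Put $\zeta=\Sigma\beta^*+e$ and $b=\Sigma_{AA}^{-1}\zeta_A$. Since $\|G_{1,AA}-\Sigma_{AA}\|_\infty\le T\omega$, we have $\|G_{1,AA}^{-1}\|_\infty\le2C_1$. From $z_m=G_m\beta^*+e_m$ we get $z-\zeta=O(T\omega)$, and $z_m$, $\tilde\beta$ and $b$ are all $O(\sqrt M)$. By (1),
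$$\beta_A-b=G_{1,AA}^{-1}\Big[(G_1-G)_{AA}(\tilde\beta-b)+(z-\zeta)_A-(G-\Sigma)_{AA}b\Big]=O(\alpha).$$
In (2), the numerators are $O(\sqrt M)$ and $1/G_{m,jj}=1+O(\omega)$. Hence, for $j\notin A$,
$$d_j=(z-G\beta)_j+O(\alpha)=\zeta_j-\Sigma_{jA}b+O(\alpha).$$
Finally, the factor $\sqrt{G_{jj}}=1+O(\omega)$ changes a score by $O(\omega\sqrt M)$. ∎

Under Assumptions 1 and 2, Bernstein's inequality and a union bound give an absolute constant $C_3$ for which the following holds with probability at least $1-C_3/p$. With $\omega=C_3\sqrt{\log(p)/n}$ and $\chi=\|\varepsilon\|_2/(\sigma\sqrt N)$, for all $m$,
$$\|G_m-\Sigma\|_{\max}\le\omega,\quad\|e_m\|_\infty\le\sigma\omega,\quad\|e\|_\infty\le\sigma\omega/\sqrt M,\quad|\chi-1|\le\omega. \tag{A.2}$$
On this event $\|\bar G-\Sigma\|_{\max}=O(\omega)$. Every $\Sigma$ below has the form $\mathrm{diag}(\Gamma,I)$, so Lemma 1(a) and Assumption 2 give the stated sparse Riesz condition.

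We use two binary counters with $\ell-2$ digits. The *cyclic counter* never accepts and visits at least $2^{\ell-2}$ configurations. The *halting counter* accepts on overflow, after at least $2^{\ell-2}$ steps. For both we take $\ell=\lfloor T/C_0\rfloor$, so that $s_0\le T$.

**Proof of Theorem 3.** Apply Lemma 1 to the cyclic counter for (i), and to the halting counter for (ii). Take $\kappa\le\min(\kappa_0,\delta)$, and for now assume only that
$$\log p\ge C\eta^{-2}\log T,\qquad n\ge C\eta^{-2}MT^2\log p, \tag{A.3}$$
with $C$ independent of $\kappa$.

Let $\Sigma=\mathrm{diag}(\Gamma,I)$. Let $\beta^*/\lambda$ consist of $\beta^\circ$, then $T-s_0$ entries equal to $1-\kappa$, then zeros. Rescaling $y$ does not change the active sets, so we may assume $\lambda=1$. With $\theta=\sqrt{2\log p}$, this means $\sigma=\sqrt N/(\tau\theta)$. On (A.2), Lemma A.2 then applies to every $A$ with $|A|\le T$ for which $A\cap A^*$ is one of the $B_k$.

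*The noise.* Conditioning on $\varepsilon$ shows that $e=\chi\xi/(\tau\theta)$ with $\xi\sim N(0,\Sigma)$. For a null variable $j$, put $w_j=\chi|\xi_j|/\theta$. Its absolute population score is $w_j$ when it is inactive and $w_j/\tau$ when it is active. Each of the following three events fails with probability at most $2/T$.

1. $\max_{j\in A^*}|\xi_j|\le2\sqrt{\log T}$.
2. All null variables have $|\xi_j|\le(1+\eta/8)\theta$. Indeed, the failure probability is at most $2p^{-\eta/4}$.
3. At least $T$ null variables have $|\xi_j|\ge(1-\eta/8)\theta$. Their number is binomial with mean at least $cp^{\eta/8}/\theta\ge2T$ by (A.3), and Chebyshev's inequality applies.

Work on these events and (A.2). Population scores are linear in $\zeta$, and $\Sigma$ is block diagonal. So $e$ changes the population scores on $A^*$ by $O(\sqrt{\log T/\log p})$. By (A.3), this error plus $C_2\alpha$ is at most $\eta/4$. Also, all $w_j$ are at most $1+\eta/4$, and at least $T$ of them are at least $1-\eta/4$.

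*The simulation.* We show by induction that
$$A^{(k)}\cap A^*=B_k\qquad\text{for all }k\ge-1. \tag{A.4}$$
Assume this for $k-1$. By Lemma 1(b), the actual scores at $A^{(k-1)}$ are:

- at least $1+3\eta/4$ on $B_k$;
- at most $1-3\eta/4$ on $A^*\setminus B_k$;
- at most $1+\eta/2$ on inactive null variables;
- at least $1-\eta/2$ on at least $T$ null variables.

The second and fourth facts show that no element of $A^*\setminus B_k$ is selected. Every score of at least $1+3\eta/4$ belongs to $B_k$ or to an active null variable. The number of these variables is $|B_0|\le T$ for $k=0$, and $|B_k|+T-|B_{k-1}|\le T$ for $k\ge1$. So all of $B_k$ is selected, which proves (A.4). Lemma 1(c) and (d) now give (i) and the lower bound in (ii).

*Stopping.* For (ii), the null variables must also settle. Order them so that $w_{(1)}>w_{(2)}>\cdots$, and let $Z_t$ be the set of the first $t$. Put $\Lambda(x)=-\log P(|N(0,1)|>x)$. The null values $\Lambda(|\xi_j|)$ are independent standard exponentials. The gap between the $t$-th and $(t+1)$-th largest is therefore exponential with rate $t$. For $t\le T$, it exceeds $T^{-2}$ with probability at least $1-1/T$.

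Since $\Lambda'(x)\le x+1\le3\theta$ on $[0,2\theta]$, outside an additional event of probability $2/T$ we have
$$w_{(t)}-w_{(t+1)}\ge\frac1{12T^2\log p}\qquad\text{for }t\in\{T-3s_0/8,\ T-t_0\}.$$
When $n\ge CMT^6\log^3p$, this gap exceeds $2C_2\alpha$.

Let $t=T-|B_k|$, and suppose that the null part of $A^{(k-1)}$ is contained in $Z_t$. Then the absolute population scores are at least $w_{(t)}$ on $Z_t$, and at most $w_{(t+1)}$ on the other null variables. By (A.4), the null part of $A^{(k)}$ is therefore $Z_t$. As $t$ is nondecreasing in $k$, induction gives $A^{(k)}=B_k\cup Z_{T-|B_k|}$ for all $k\ge0$. Hence $K^*=K+2$.

*Choice of $\kappa$.* For constant $\kappa$, (A.3) follows from $p\ge T^C$ and Assumption 2. For the last assertion take $\kappa=c/T$. Then $\eta^{-2}=O(T^4)$, so (A.3) follows from the stronger hypotheses. Lemma 1(a) gives $T\mu\le C_0c+O(T\omega)\le\delta$. ∎

**Proof of Theorem 5.** Apply Lemma 1 to the halting counter with $\kappa=\kappa_0$, and rescale so that $\lambda=1$. Let $\Sigma=\mathrm{diag}(\Gamma,I)$. Let $\beta^*$ consist of $\beta^\circ$, a block $U$ of $T-3s_0/8$ entries equal to $2/\tau$, a block $F$ of $3s_0/8-t_0$ entries equal to $1/\tau$, and zeros. Then $s=T+s_0-t_0\in(T,2T]$.

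Consider the population scores with $\zeta=\Sigma\beta^*$. They are at least $2$ on $U$ and zero on null variables. On $F$ they equal $1$ for inactive variables and $1/\tau$ for active ones. Lemma 1 and induction give the following description of step $k$.

- For $0\le k\le K+1$, the $T$ variables in $B_k\cup U$ have scores at least $1+\eta$, and all others have scores at most $1$.
- For $k\ge K+2$, the $T$ variables in $B_k\cup U\cup F$ have scores at least $1$, and all others have scores at most $1-\eta$.

Thus every selection has a gap of at least $\eta$. By Lemma A.2 and linearity in $\zeta$, CESDAR follows this trajectory, and $K^*=K+2$, whenever
$$\alpha+\|e\|_\infty\le c\eta\qquad\text{and}\qquad\max_m\|e_m\|_\infty\le\sqrt M . \tag{A.5}$$
On the event (A.2), these inequalities follow from Assumption 2 and the lower bound on $\lambda$. ∎

**Proof of Theorem 7.** (i) An iteration takes polynomial time in rational arithmetic, since we may compare squared scores. A run that stops does so within $2^p$ iterations. So the problem is in PSPACE.

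For hardness, fix a polynomial-space machine for a PSPACE-complete language. Apply Lemma 1 to a given input with a rational $\kappa$. Form $\Sigma$ and $\beta^*$ as in the proof of Theorem 5, with $T=s_0$ and $N=p=s$.

Compute the rational $LDL'$ factorization of $N\Sigma$ and approximate the square roots of its diagonal. In polynomial time this gives a rational square $X$ with $\|G-\Sigma\|_{\max}\le c\eta/T$. Put $y=X\beta^*$. Then (A.5) holds, so $K^*<\infty$ exactly when the machine accepts. The eigenvalue bounds follow from Lemma 1(a) and $p\le2T$. For $\tau=1$, the choice $\kappa=c/T$ gives $T\mu\le\delta$.

(ii) Take $\Sigma$ and $\beta^*$ from the proof of Theorem 5, with $N=p=s$, $X=\sqrt N\,\Sigma^{1/2}$ and $y=X\beta^*$. Change each entry of $X$ and $y$ by at most $\varrho\le1$. By the Cauchy–Schwarz inequality, the new Gram matrix satisfies $\|G-\Sigma\|_{\max}=O(\varrho)$. The new residual $y-X\beta^*$ has entries $O(T\varrho)$, so $\|e\|_\infty=O(T\varrho)$. Hence (A.5) holds for $\varrho=c/T$. ∎

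**Proof of Theorem 9.** Scores are invariant under rescaling of columns, so assume $G=\bar G$. Let $f(\beta)=\frac12\beta'G\beta-z'\beta$ and $\gamma=\tau(1-\tau c_+)$. Fix $k<K^*$. Let $\beta$ be the least squares fit on $A=A^{(k)}$, and put $d=z-G\beta$, $a_k=\|d\|_\infty$ and $f_k=f(\beta)$.

Let $I$ and $O$ be the sets of entering and leaving variables. Then $\|\beta_O\|_2\le\tau\|d_I\|_2$, and $I$ contains a maximizer of $|d_j|$. Let $w$ be the restriction of $\beta+\tau d$ to $A^{(k+1)}$. Since $d_A=0$,
$$f_{k+1}\le f(w)\le f_k-\tau\|d_I\|_2^2+\frac{c_+}2\big(\tau^2\|d_I\|_2^2+\|\beta_O\|_2^2\big)\le f_k-\gamma a_k^2. \tag{A.6}$$
If $a_k=0$, the next fit and its scores are unchanged, so $k=K^*-1$. Otherwise $f$ decreases strictly. Hence $K^*$ is finite.

Let $b$ be the final fit. As $b-\beta$ is $2T$-sparse,
$$f_k-f(b)\le\sum_{j\notin A}\Big(a_k|b_j|-\frac{c_-}2b_j^2\Big)\le a_k\sum_j|b_j|\,\mathbf 1\{|b_j|\le2a_k/c_-\}. \tag{A.7}$$
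For $i\in\mathbb Z$, let $n_i$ be the number of $k<K^*$ with $a_k\in(2^{i-1},2^i]$. By (A.6), these iterations decrease $f$ by at least $\gamma n_i4^{i-1}$ in total. Applying (A.7) at the first of them gives
$$n_i\le\frac4\gamma\sum_j2^{-i}|b_j|\,\mathbf 1\{2^{-i}|b_j|\le2/c_-\}.$$
For each of the at most $T$ nonzero $b_j$, the sum over $i$ is geometric and at most $4/c_-$. Therefore $K^*\le1+\sum_in_i\le1+16T/(\gamma c_-)$. ∎
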